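# THE RATIO-BOUNDED REWARD OPTIMUM CAN BE SAMPLED EXACTLY AT AN ITERATED-LOGARITHM COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When every image set must keep its probability within factors $[\ell,u]$ of a base model, the best distribution has ratio $u$ above a reward quantile and $\ell$ below it. The noise transform RATIO realizes 67.6% of the estimated optimal gain on Stable Diffusion 3.5-Medium. We ask how many reward evaluations it takes to realize all of it. No finite sample determines the quantile, yet for $\ell>0$ the optimum is exactly a random order statistic: draw a pool size $N$ and a rank from one fixed table, generate $N$ images, and return the image of that rank. We construct such a table, valid for every generator, prompt, and reward, with

$$\Pr(N>n)\le(1+o(1))\sqrt{2(1-\ell)(u-1)\log\log n\,/\,n}.$$

The rate and its constant are minimax optimal among all adaptive procedures, including those that train a transform. At $\ell=0$, no exact procedure exists. We also determine the optimal rates under a finite budget when the ratio bounds must still hold exactly. For rewards with a regular density, the lost reward is of order $n^{-1}$ with at most $n$ evaluations and of order $n^{-2}$ with $n$ evaluations on average.

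## 1 INTRODUCTION

RATIO (Anonymous, 2026) aligns a frozen text-to-image generator while holding the density ratio of its initial noise in $[\ell,u]$. Its authors identify the best distribution that these bounds allow,

$$Q^\star=\ell P+(1-\ell)P^\tau,\qquad \tau=\frac{1-\ell}{u-\ell},$$

where $P^\tau$ is the base model $P$ conditioned on its highest-reward fraction $\tau$. They use $Q^\star$ as a yardstick. At $[\ell,u]=[0.1704,7.389]$, they estimate its gain from 64 images per prompt and find that their transforms reach 60.2–73.8% of it.

Can $Q^\star$ itself be sampled, and at what cost? The obstacle is that the weight of an image depends on which side of an unknown quantile its reward falls. An empirical quantile misclassifies images near the threshold at every pool size. A sequential test makes mistakes rare but cannot exclude them.

Our key observation is that the lower factor pays for these mistakes. An image below the threshold is supposed to appear with ratio $\ell$, so returning it by mistake is harmless if the mistakes are counted toward that ratio. All pool sizes share this allowance. Informally, there are about $\log n$ distinguishable sizes up to $n$, so a typical size may err with probability about $1/\log n$. This forces a margin of $\sqrt{2\log\log n}$ standard errors around the threshold, and the probability left undecided inside the margin is the probability of needing a larger pool.

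Our contributions are (i) an explicit exact sampler that uses one batch of base images and only comparisons of their rewards; (ii) a lower bound with the same constant for every exact procedure, however it chooses its queries; and (iii) optimal rates under finite budgets, which show that randomizing the pool size squares the error.

## 2 RELATED WORK

**Selection among base samples.** Best-of-$n$ is the standard selection rule (Beirami et al., 2024), and diffusion models apply it to initial noises (Ma et al., 2025). Best-of-Poisson randomizes the pool size to approximate an exponential tilt (Khalaf et al., 2025). Approximate rejection sampling assumes weights that can be evaluated, at least up to a constant (Block & Polyanskiy, 2023; Shin et al., 2026), which the unknown quantile prevents here. For $\ell=0$, our target is the quantilizer of Taylor (2016), which Sriraman & Block (2026) also obtain from a regularized alignment problem. Its usual implementation, like the estimator in Appendix B.2 of Anonymous (2026), substitutes an empirical quantile. We show that this rule has the optimal order under a hard cap on evaluations and is quadratically suboptimal under an average budget.

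**Exact simulation and sequential tests.** Comparing an image with a fresh draw tosses a coin whose bias is the rank of the image, so our problem is close to the Bernoulli factory of Keane & O'Brien (1994). For $\ell>0$, the bare existence of an exact sampler can be deduced from their theorem on $(0,1)\setminus\{\tau\}$ by rejection sampling, with no rate. Nacu & Peres (2005) and Holtz et al. (2011) obtain rates from smoothness, such as $n^{-\alpha/2}$ for $C^\alpha$ functions with noninteger $\alpha$. These rates do not apply across a jump. We borrow their consistent Bernstein tables and combine them with the method of mixtures from sequential testing (Robbins, 1970). Iterated logarithms are classical for tests and quantile estimates with a positive error probability (Farrell, 1964; Howard & Ramdas, 2022), and our lower bound follows their idea of summing errors over scales. Our average-budget result is related to randomized multilevel estimation (Rhee & Glynn, 2015) and to the inverse-linear cost of linear Bernoulli factories (Huber, 2016). To our knowledge, the optimal cost of sampling a discontinuous rank reweighting with zero error was not known.

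## 3 REACHING THE OPTIMUM FROM REWARD QUERIES

**Setup.** Fix $0\le\ell<1<u$ and $D\ge1$, and let $\gamma=\mathcal N(0,I_D)$. A generator $G$, prompt $c$, and reward model $r$ define a measurable reward $f(z)=r(G(z,c),c)$. A *sampler* is a randomized procedure that evaluates $f$ at adaptively chosen points, stops almost surely after $N$ evaluations, and returns a noise $Y$, which it need not have evaluated.

A sampler is *feasible* if the law of $Y$ lies between $\ell\gamma$ and $u\gamma$ for every $f$. Black-box RATIO training followed by one generation is a feasible sampler. We write $\sigma^2=\tau(1-\tau)$, so that $(u-\ell)^2\sigma^2=(1-\ell)(u-1)$. Constants $C$ depend only on $\ell$ and $u$.

**From rewards to ranks.** For $Z\sim\gamma$ and an independent uniform $V\in[0,1]$, the rank

$$U=\gamma\{f>f(Z)\}+V\,\gamma\{f=f(Z)\}$$

is uniform on $[0,1]$, and small ranks are good. The optimal noise law is

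$$q_f^\star(B)=\mathbb E[\mathbf 1_B(Z)\,h(U)],\qquad h(x)=\begin{cases}u,&x<\tau,\\ \ell,&x\ge\tau.\end{cases}\tag{1}$$

The generator maps it to $Q^\star$, including the fractional weights at ties (Anonymous, 2026, Proposition 2). A sampler is *exact* if $Y\sim q_f^\star$ for every $f$.

Ranks cannot be observed, but their order can: sort by decreasing reward and break ties by increasing $V$. Let $b_{n,k}(x)=\binom nkx^k(1-x)^{n-k}$. The $(k+1)$th best of $n+1$ independent draws has the law (1) with $(n+1)b_{n,k}$ in place of $h$. An *order-statistic sampler* chooses $(n,k)$ with fixed probabilities $w_{n,k}$ and returns this draw. Its law is (1) with $h$ replaced by the *rank density*

$$g=\sum_{n,k}w_{n,k}\,(n+1)\,b_{n,k}.\tag{2}$$

It is feasible if $\ell\le g\le u$ and exact if $g=h$ almost everywhere. We write $\mathcal B_n^+$ for the nonnegative combinations of $b_{n,0},\dots,b_{n,n}$.

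## 4 A RANDOM ORDER STATISTIC WITH THE OPTIMAL LAW

By (2), an exact sampler follows from an expansion of the step $h$ in nonnegative Bernstein terms. Section 4.1 reduces such an expansion to three requirements, Section 4.2 meets them, and Section 4.3 states the cost.

### 4.1 Tables that grow under degree elevation define samplers

A polynomial with Bernstein coefficients $a_{n-1}(k)$ in degree $n-1$ has coefficients

$$(\mathcal Ea_{n-1})(k)=\frac kn\,a_{n-1}(k-1)+\frac{n-k}n\,a_{n-1}(k),\qquad 0\le k\le n,$$

in degree $n$. In particular, $\mathcal B_{n-1}^+\subset\mathcal B_n^+$. We seek a table with $a_0=0$ and the following properties for $n\ge1$:

- (R1) $a_n\ge\mathcal Ea_{n-1}$.
- (R2) $a_n(k)\le h(k/n)$.
- (R3) The deficit $d_n=1-\frac1{n+1}\sum_ka_n(k)$ tends to zero.

Given such a table, set

$$w_{n,k}=\frac{a_n(k)-(\mathcal Ea_{n-1})(k)}{n+1}\ge0.\tag{3}$$

The partial sums of (2) telescope to $g_n=\sum_ka_n(k)b_{n,k}$, and they increase by (R1). By (R2) and the law of large numbers, their limit is at most $h$ away from $\tau$, so $d_n=\int(h-g_n)\ge0$. Then (R3) shows that the weights sum to one and that $g=h$ almost everywhere. The sampler is exact, and $\Pr(N>n+1)=d_n$.

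### 4.2 A mixture over scales carries the table across the jump

The table $h(k/n)$ violates (R1), because elevation averages a $u$ into an entry that may not exceed $\ell$. We lower it near the threshold by taking a minimum with a table that elevation respects. Let $\pi$ be the probability distribution on integers $m\ge2/\tau$ with

$$\pi_m\propto\frac1{m\log m\,(\log\log m)^2}.$$

With $(k)_m=k(k-1)\cdots(k-m+1)$, define

$$W_n(k)=\sum_{m\le n}\pi_m\left[\tau\,\frac{(k)_m}{\tau^m(n)_m}+(1-\tau)\,\frac{(n-k)_m}{(1-\tau)^m(n)_m}\right],\qquad a_n(k)=\min\{h(k/n),\ \ell W_n(k)\}.\tag{4}$$

Where elevation crosses the threshold, $W_n\le1$, so no entry above $\ell$ is carried over (Lemma 4). Beyond about $\sqrt{2\log\log n}$ standard errors from the threshold, $W_n\to\infty$, so the table equals $h(k/n)$ (Lemma 5). The second step needs $\ell>0$.

### 4.3 What exactness costs

Proofs are in Appendices A and B. Write

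$$\kappa_n=\sqrt{\frac{2(1-\ell)(u-1)\log\log n}{n}}.$$

**Theorem 1 (Exact sampling).** *If $\ell>0$, the order-statistic sampler defined by (3) and (4) is exact, and $\Pr(N>n)\le(1+o(1))\kappa_n$.*

**Theorem 2 (Optimality).** *If $\ell>0$, every exact sampler satisfies*

$$\limsup_{n\to\infty}\ \frac{\sup_f\Pr_f(N>n)}{\kappa_n}\ge1.$$

*If $\ell=0$, no exact sampler exists.*

The product $(1-\ell)(u-1)$ equals $\chi^2(Q^\star\|P)$ when the reward has no ties. At RATIO's default bounds, $\kappa_n\approx3.26\sqrt{\log\log n/n}$.

The theorems have three consequences. First, adaptivity and numerical reward values do not improve the worst-case constant over one batch of comparisons. Gradients do not help either, because the hard rewards are piecewise constant. Second, no exact sampler has a mean cost bounded over all rewards, since $n\kappa_n\to\infty$. Third, the lower factor, introduced to retain rare images, also decides whether the optimum can be sampled at all.

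Exactness extends to every nonincreasing rank density with limit $\ell\in(0,1)$ at $1$. Such a density is a mixture of the steps $\ell+(1-\ell)t^{-1}\mathbf 1_{\{x<t\}}$ with $t<1$, so one draws $t$ and applies Theorem 1.

## 5 WHAT DOES A FINITE BUDGET BUY?

A sampler with bounded cost must give up some reward, but it can keep the ratio bounds exactly. Let $\mathcal F$ contain the rewards for which $f(Z)$ lies in $[0,1]$ and has a density between $1/2$ and $2$ there. We measure the total variation distance from the law of $Y$ to $q_f^\star$, and the reward gap $\mathbb E_{q_f^\star}f-\mathbb Ef(Y)$.

**Theorem 3 (Finite budgets).** *Let $0\le\ell<1<u$. Among feasible samplers that obey the stated budget for every reward, the smallest worst-case errors over $\mathcal F$ have the following orders as $n\to\infty$.*

| Budget | Total variation | Reward gap |
|---|---|---|
| $N\le n$ | $\Theta(n^{-1/2})$ | $\Theta(n^{-1})$ |
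| $\mathbb EN\le n$ | $\Theta(n^{-1})$ | $\Theta(n^{-2})$ |

*Order-statistic samplers attain these orders, and their total variation bounds hold for every measurable reward.*

The proof is in Appendix C. The second row uses pools of size up to order $n^2$, but draws the largest pools only with probability $O(1/n)$, to resolve the images nearest the threshold.

These results count the evaluations behind one output. Our samplers pay that cost for each image, whereas a trained transform spreads its cost over many images. The results are asymptotic, and we make no claim about running times on particular generators.

## 6 CONCLUSION

The reward optimum under two-sided ratio bounds is a fixed mixture of order statistics of the base model; a positive lower factor makes exact sampling possible, and sharing that factor among pool sizes sets its cost.

## A PROOFS FOR THE EXACT SAMPLER

The table (4) satisfies (R2) by definition. Appendix A.1 verifies (R1), and Appendix A.2 bounds the deficit, which gives (R3) and Theorem 1.

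### A.1 The weights are nonnegative

**Lemma 4 (Growth under elevation).** *The table (4) satisfies $a_{n+1}\ge\mathcal Ea_n$ for all $n\ge0$.*

*Proof.* The case $n=0$ is immediate. For $m\le n$, the identities $k(k-1)_m=(k-m)(k)_m$ and $(n+1)(n)_m=(n+1-m)(n+1)_m$ give

$$\frac{k\,(k-1)_m+(n+1-k)(k)_m}{(n+1)(n)_m}=\frac{(k)_m}{(n+1)_m}.$$

Elevation therefore maps the first fraction in (4) to its counterpart in row $n+1$, and by symmetry it does the same for the second. Row $n+1$ has one further nonnegative term, so $\mathcal EW_n\le W_{n+1}$. Hence $\mathcal Ea_n\le\min\{u,\ell W_{n+1}\}$.

It remains to show $(\mathcal Ea_n)(k)\le\ell$ when $k\ge\tau(n+1)$. This entry averages values $a_n(j)$ with $j\ge k-1$. Those with $j\ge\tau n$ are at most $\ell$ by definition. For the others,

$$\tau n-(1-\tau)\le j<\tau n,$$

and it suffices to show that both fractions in (4) are at most one at $j$, since then $W_n(j)\le1$.

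For the first, $(j)_m/(n)_m\le(j/n)^m\le\tau^m$. The second vanishes if $m>n-j$. Otherwise its factors are positive, and $n-j\le(1-\tau)(n+1)$ together with $\log x\le x-1$ gives

$$\log\prod_{i=0}^{m-1}\frac{n-j-i}{(1-\tau)(n-i)}\le\sum_{i=0}^{m-1}\frac{1-i\tau/(1-\tau)}{n-i}.$$

The numerators on the right decrease in $i$, and their mean is nonpositive because $m\ge2/\tau$. The weights $1/(n-i)$ are positive and increasing. Chebyshev's sum inequality therefore makes the sum nonpositive. □

### A.2 The deficit

Fix $\varepsilon\in(0,1/2)$ and put $y=(1+\varepsilon)\sqrt{2\sigma^2\log\log n/n}$.

**Lemma 5 (Size of the mixture).** *As $n\to\infty$, we have $\min_kW_n(k)\ge1-o(1)$ and $\min_{|k/n-\tau|\ge y}W_n(k)\to\infty$.*

*Proof.* For fixed $m$ and $x=k/n$, the bracket in (4) differs by $o(1)$, uniformly in $k$, from

$$\tau\Big(\frac x\tau\Big)^m+(1-\tau)\Big(\frac{1-x}{1-\tau}\Big)^m.$$

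This is at least one by Jensen's inequality. Summing over a finite set of $m$ with $\pi$-mass arbitrarily close to one proves the first claim.

For the second, let $k\ge n(\tau+y)$ and $m_*=ny/(1-\tau)$. For large $n$ and $0\le i<m_*$,

$$\frac{k-i}{\tau(n-i)}\ge1+\frac{ny-(1-\tau)i}{\tau(n-i)}\ge1+\frac y\tau\Big(1-\frac i{m_*}\Big).$$

If $(1-\varepsilon)m_*\le m\le m_*$, the inequality $\log(1+x)\ge x-x^2/2$ for $x\ge0$ yields

$$\log\frac{(k)_m}{\tau^m(n)_m}\ge\frac y\tau\Big(m-\frac{m^2}{2m_*}\Big)-Cny^3\ge(1-\varepsilon^2)\frac{ny^2}{2\sigma^2}-o(1)\ge(1+\varepsilon)\log\log n-o(1).$$

Since $m_*=n^{1/2+o(1)}$, this range of $m$ has $\pi$-mass $(\log n)^{-1-o(1)}$. Thus $W_n(k)\ge(\log n)^{\varepsilon-o(1)}$. For $k\le n(\tau-y)$, replace $(k,\tau)$ by $(n-k,1-\tau)$. □

*Proof of Theorem 1.* By Lemma 5 and $\ell>0$, for large $n$ the difference $h(k/n)-a_n(k)$ vanishes when $|k/n-\tau|\ge y$. It is at most $u-\ell+o(1)$ for $k/n\in(\tau-y,\tau)$ and at most $o(1)$ for $k/n\in[\tau,\tau+y)$. The average of $h(k/n)$ over $k$ is $1+O(1/n)$. Therefore

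$$d_n\le(u-\ell+o(1))\,y=(1+\varepsilon+o(1))\,\kappa_n.$$

Section 4.1 now gives exactness. The tail bound follows because $\varepsilon$ is arbitrary and $\kappa_{n-1}/\kappa_n\to1$. □

## B PROOF OF THE LOWER BOUND

This appendix proves Theorem 2. Appendix B.1 turns an arbitrary sampler into Bernstein polynomials, Appendix B.2 limits how fast such polynomials vary, and Appendix B.3 sums over scales. Appendix B.4 treats $\ell=0$.

### B.1 Random rewards make every sampler polynomial

With $\Phi$ the standard normal CDF, divide $\mathbb R^D$ into the slabs $S_j=\{z:j-1<M\Phi(z_1)\le j\}$ for $1\le j\le M$. Each has Gaussian mass $1/M$. Under $\Pr_p$, let $\xi_1,\dots,\xi_M$ be independent Bernoulli$(p)$ coins, and call $S_j$ *active* if $\xi_j=1$. A *coin reward* is a reward whose restriction to each $S_j$ is determined by $\xi_j$.

**Lemma 6 (Queries are coin tosses).** *For a coin reward, any sampler, and any measurable $B$, the function $p\mapsto\Pr_p(Y\in B,\ N=n\mid\xi_j=1)$ belongs to $\mathcal B_n^+$.*

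*Proof.* Fix the sampler's internal randomness and set $\xi_j=1$. Each query reads at most one new coin, so a decision tree of depth at most $n$ decides the event. A leaf has probability $p^a(1-p)^b$ with $a+b\le n$, which lies in $\mathcal B_n^+$. Sum over the accepting leaves and average over the internal randomness. □

For an exact sampler, write $T(n)=\sup_f\Pr_f(N>n)$.

**Lemma 7 (Limit of many slabs).** *There are measurable functions $g_n(t,p)$, for $n\ge0$, $t\in(\tau,1)$, and $p\in(0,1)$, with the following properties, where $g_{-1}=0$.*

1. *For almost every $t$ and every $n$, we have $g_n(t,\cdot)-g_{n-1}(t,\cdot)\in\mathcal B_n^+$, $g_n(t,\cdot)\le u$, and $g_n(t,t)\le\ell$.*
2. *For every $n$ and every $p\in(\tau,1)$,*

$$T(n)\ge\int_p^1\big(u-g_n(t,p)\big)\frac{p\tau}{t^2}\,dt.\tag{5}$$

*Proof.* Use the coin reward equal to $\xi_j/j$ on $S_j$. For $0\le n\le\infty$, define

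$$g_n^M(t,p)=M\Pr\nolimits_p(Y\in S_j,\ N\le n\mid\xi_j=1),\qquad j=\lceil M\tau/t\rceil.$$

An active $S_j$ occupies the ranks between $R/M$ and $(R+1)/M$, where $R=\sum_{i<j}\xi_i$. By exactness, $M\Pr(Y\in S_j\mid\xi)$ is the average of $h$ over this interval. Thus $g_n^M\le g_\infty^M\le u$. As $M\to\infty$, $R/M\to p\tau/t$ in probability, so

$$g_\infty^M(t,p)\to u\ \text{ if }p<t,\qquad g_\infty^M(t,p)\to\ell\ \text{ if }p>t.\tag{6}$$

Counting only outputs in active slabs gives

$$T(n)\ge\sum_j\Pr\nolimits_p(Y\in S_j,\ N>n,\ \xi_j=1)\ge\int_p^1(g_\infty^M-g_n^M)(t,p)\,\frac{p\tau}{t^2}\,dt.\tag{7}$$

For the last step, write the sum as an integral over $v\in(0,1)$ with $j=\lceil Mv\rceil$, restrict to $\tau<v<\tau/p$, and substitute $v=\tau/t$.

By Lemma 6, $g_n^M-g_{n-1}^M$ has nonnegative Bernstein coefficients of degree $n$. They are at most $(n+1)u$, because $\int b_{n,k}=1/(n+1)$. A diagonal argument gives a subsequence of $M$ along which every coefficient converges weak-$*$ in $L^\infty(\tau,1)$. The limiting coefficients are nonnegative and define $g_n$.

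Passing to the limit in (7), using (6) and bounded convergence, proves (5). For each rational $p$, the limit also satisfies $g_n(t,p)\le u$ for almost every $t$ and $g_n(t,p)\le\ell$ for almost every $t<p$. Discarding countably many null sets and using continuity in $p$ proves the first property. □

### B.2 Bounded Bernstein polynomials vary slowly

**Lemma 8 (Three-point inequality).** *For every $\lambda\in(0,1)$ and $\varepsilon>0$, there is a neighborhood of $\tau$ such that, for all $p,t$ in it, all $n$, and all $g\in\mathcal B_n^+$ with $g\le u$ on $(0,1)$,*

$$g(p)\le u^{1-\lambda}\left[g(t)\exp\left(\frac{(1+\varepsilon)\,n(p-t)^2}{2(1-\lambda)\sigma^2}\right)\right]^\lambda.$$

*Proof.* Let $\theta_p=\log\frac p{1-p}$ and $\psi(\theta)=\log(1+e^\theta)$. Then $g(p)e^{n\psi(\theta_p)}$ is a nonnegative combination of the exponentials $e^{k\theta_p}$. Define $p'$ by $\theta_p=\lambda\theta_t+(1-\lambda)\theta_{p'}$. Hölder's inequality and $g(p')\le u$ give

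$$g(p)\le g(t)^\lambda u^{1-\lambda}e^{n\Gamma},\qquad\Gamma=\lambda\psi(\theta_t)+(1-\lambda)\psi(\theta_{p'})-\psi(\theta_p).$$

Taylor expansion at $\theta_p$ bounds $\Gamma$ by $\frac{\lambda}{2(1-\lambda)}(\theta_p-\theta_t)^2\sup\psi''$, with the supremum taken between $\theta_t$ and $\theta_{p'}$. As $p,t\to\tau$, also $p'\to\tau$. The supremum then tends to $\sigma^2$, and $(\theta_p-\theta_t)/(p-t)\to\sigma^{-2}$. □

### B.3 All scales share the lower factor

*Proof of Theorem 2 for $\ell>0$.* Fix $\varepsilon\in(0,1/4)$. Choose $I=(\tau,\tau+2\eta)\subset(\tau,1)$ so short that Lemma 8 holds on $I$ for both $\lambda=\varepsilon$ and $\lambda=1-\varepsilon$, and that $p\tau/t^2\ge1-\varepsilon$ for $p,t\in I$. With $g_n$ from Lemma 7, put

$$n_k=k^k,\qquad\Delta_k=g_{n_k}-g_{n_{k-1}},\qquad y_k=(1-2\varepsilon)\sqrt{2\sigma^2\log k/n_k}.$$

Since $\sum_k\Delta_k(t,t)\le\ell$ for almost every $t$ and the harmonic series diverges, infinitely many $k$ satisfy

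$$\int_I\Delta_k(t,t)\,dt\le1/k.\tag{8}$$

Let $k\to\infty$ through these values, and consider $p,t\in I$ with $|p-t|\le y_k$.

We first bound the contribution of runs with at most $n_{k-1}$ queries. Here $n_{k-1}y_k^2=O(\log k/k)$, so Lemma 8 with $\lambda=1-\varepsilon$ gives, uniformly,

$$g_{n_{k-1}}(t,p)\le\ell^{1-\varepsilon}u^\varepsilon+o(1).\tag{9}$$

For the remaining runs with at most $n_k$ queries, note that $\Delta_k(t,\cdot)\in\mathcal B_{n_k}^+$ is bounded by $u$. Lemma 8 with $\lambda=\varepsilon$ gives

$$\Delta_k(t,p)\le u^{1-\varepsilon}\big[k^\beta\Delta_k(t,t)\big]^\varepsilon,\qquad\beta=\frac{(1+\varepsilon)(1-2\varepsilon)^2}{1-\varepsilon}<1.$$

By Jensen's inequality and (8), the integral of the right-hand side over $t\in I$ tends to zero. For each $t$, the set of $p$ with $p\le t\le p+y_k$ has length $y_k$. Hence

$$\int_\tau^{\tau+\eta}\!\int_p^{p+y_k}\Delta_k(t,p)\,dt\,dp=o(y_k).\tag{10}$$

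The integrand in (5) is nonnegative, so we may restrict it to $t\le p+y_k$ and average over $p\in(\tau,\tau+\eta)$. By (9) and (10),

$$T(n_k)\ge(1-\varepsilon)\big(u-\ell^{1-\varepsilon}u^\varepsilon-o(1)\big)\,y_k.$$

Since $\log\log n_k\sim\log k$, it follows that

$$\limsup_{n\to\infty}\frac{T(n)}{\kappa_n}\ge(1-\varepsilon)(1-2\varepsilon)\,\frac{u-\ell^{1-\varepsilon}u^\varepsilon}{u-\ell}.$$

Letting $\varepsilon\downarrow0$ completes the proof. □

### B.4 Why a one-sided bound admits no exact sampler

Let $\ell=0$ and run any sampler on $f\equiv0$. Choose $n$ with $\Pr(N\le n)>0$ and $M$ with $(n+1)/M<1-\tau$. There are finitely many sets of slabs, so some union $B$ of $n+1$ slabs contains all queries and the output with positive probability. These runs are unchanged for the reward $f=\mathbf 1_{B^c}$, so that reward also has $\Pr_f(Y\in B)>0$. But $\gamma(B^c)>\tau$ gives $q_f^\star(B)=0$. The sampler is therefore not exact. □

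## C THE ERROR ATTAINABLE UNDER A BUDGET

This appendix proves Theorem 3. Appendix C.1 constructs the two samplers, and Appendix C.2 gives the matching lower bounds.

### C.1 Upper bounds

Say that a rank density $g$ with values in $[\ell,u]$ has *resolution* $\delta$ if

$$|g(x)-h(x)|\le C\min\{1,\ (\delta/|x-\tau|)^4\}.$$

Its total variation error is at most $\frac12\int|g-h|=O(\delta)$ for every reward. For $f\in\mathcal F$, we have $f(Z)=F(U)$ with $F$ 2-Lipschitz, so the gap is

$$\int_0^1\big(F(x)-F(\tau)\big)\big(h(x)-g(x)\big)\,dx=O(\delta^2).$$

It suffices to reach resolution $n^{-1/2}$ under a cap and $n^{-1}$ under an average budget.

**Hard cap.** Draw $n$ images and return the $(k+1)$th best with probability $\int_{k/n}^{(k+1)/n}h$. These are the empirical weights of Anonymous (2026, Appendix B.2). The rank density is $g(x)=\mathbb Eh(X)$, where $nX$ is a Binomial$(n-1,x)$ variable plus an independent uniform variable on $[0,1]$. Thus $\ell\le g\le u$. Since $h(X)\ne h(x)$ requires $|X-x|\ge|x-\tau|$, and $\mathbb E|X-x|^4\le Cn^{-2}$, Markov's inequality gives resolution $n^{-1/2}$.

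**Average budget.** Let $\delta=2^{-J}$ and $\beta_j=2^{-j}\sqrt{2(J-j)}$ for $0\le j\le J$. We define polynomials through an auxiliary test with a cutoff $t\in\mathbb R$. Toss a coin of bias $x$, let $\hat x_j$ be the frequency of heads in the first $4^j$ tosses, and let $V$ be independent and uniform on $[0,1]$. The test accepts at the first $j\le J$, if any, with

$$\hat x_j+\beta_j+\delta V\le t.$$

The probability $A_j(x)$ of accepting at stage $j$ lies in $\mathcal B_{4^j}^+$, and $A=\sum_jA_j$ takes values in $[0,1]$.

For $x=t+y$ with $y>0$, Hoeffding's inequality and $e^{-2z}\le z^{-2}$ give

$$A(x)\le\sum_{j=0}^Je^{-4(J-j)}e^{-2\cdot4^jy^2}\le(\delta/y)^4\sum_{i\ge0}(16e^{-4})^i\le2(\delta/y)^4.$$

For $x=t-y$ with $y\ge2\delta$, failure to accept requires $\hat x_J>t-\delta$, so

$$1-A(x)\le e^{-y^2/(2\delta^2)}\le16(\delta/y)^4.$$

Together these give $|A(x)-\mathbf 1_{\{x<t\}}|\le\min\{1,16(\delta/|x-t|)^4\}$, whose integral is less than $6\delta$.

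Because of $V$, the integral $\int_0^1A$ moves continuously from $0$ to $1$ as $t$ increases. Choose $t$ so that it equals $\tau$. For large $J$, the preceding bound forces $|t-\tau|\le6\delta$. Then $g=\ell+(u-\ell)\sum_jA_j$ is a probability density of the form (2), takes values in $[\ell,u]$, and has resolution $\delta$.

Acceptance at stage $j\ge1$ requires both $\hat x_j\le t$ and $\hat x_{j-1}>t-\beta_{j-1}-\delta$. Integrating Hoeffding's bound on each side of the interval $[t-\beta_{j-1}-\delta,\ t]$ gives

$$\int_0^1A_j\le\beta_{j-1}+\delta+3\cdot2^{-j}\le C\,2^{-j}\sqrt{J-j+1}.$$

The final bound also holds for $j=0$. The mean pool size is therefore

$$\mathbb EN=\ell+(u-\ell)\sum_{j=0}^J(4^j+1)\int_0^1A_j\le C\sum_{j=0}^J2^j\sqrt{J-j+1}=O(1/\delta).$$

The largest $J$ for which this bound is at most $n$ gives $\delta=O(1/n)$. □

### C.2 Lower bounds

**From total variation to reward.** Let $f\in\mathcal F$ have threshold reward $t_f$, so that $\gamma\{f>t_f\}=\tau$. Let $\Lambda$ and $\Lambda^\star$ be the density ratios of a feasible law and of $q_f^\star$, at total variation distance $e$. Feasibility fixes the sign of $\Lambda^\star-\Lambda$ on each side of the threshold, so the gap equals

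$$\int|f-t_f|\,|\Lambda^\star-\Lambda|\,d\gamma.$$

Put $a=e/(4(u-\ell))$. The set $\{|f-t_f|\le a\}$ has mass at most $4a$, so it contributes at most $e$ to $\int|\Lambda^\star-\Lambda|\,d\gamma=2e$. The gap is thus at least $ae=e^2/(4(u-\ell))$. It remains to bound from below the sampler's worst total variation error $d$ over $\mathcal F$.

**The rewards.** On $S_j$, let $s(z)=M\Phi(z_1)-(j-1)$, which is uniform given the slab. Use the coin reward equal to $1-\tau s$ on active slabs and $(1-\tau)(1-s)$ on the others. If $\hat p$ is the fraction of active slabs, an active point has rank $\hat ps$, and the reward density takes the values $\hat p/\tau$ and $(1-\hat p)/(1-\tau)$. For $p$ near $\tau$, the reward lies in $\mathcal F$ with probability tending to one as $M\to\infty$. Below, $n$ is large and fixed, and $o(1)$ refers to $M\to\infty$.

**Hard cap.** Let $y=c/\sqrt n$ for a small constant $c>0$, and let $B$ be the set of active points with $s\ge1-y$. Summing Lemma 6 over slabs shows that

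$$g(p)=\frac{\Pr_p(Y\in B)}{py}$$

lies in $\mathcal B_n^+$, and feasibility gives $g\le u$. The optimum assigns $B$ the mass $\int_{\hat p(1-y)}^{\hat p}h$. At $p_0=\tau$ and $p_1=\tau/(1-y)$, we therefore have

$$g(p_0)\ge u-\frac d{\tau y}-o(1),\qquad g(p_1)\le\ell+\frac d{\tau y}+o(1).$$

Lemma 8 with $\lambda=1/2$ and $\varepsilon=1$ gives $g(p_0)\le\sqrt{u\,g(p_1)}\,e^{Cc^2}$. If $d\le c\tau y$, letting $M\to\infty$ yields $u-c\le\sqrt{u(\ell+c)}\,e^{Cc^2}$. This is false for small $c$ because $\ell<u$. Hence $d>c^2\tau/\sqrt n$.

**Average budget.** Let $E$ be the event that $Y$ lies in an active slab, and put $\varphi(p)=\Pr_p(E)$. Feasibility gives $\varphi(p)\le\min\{up,\ 1-\ell(1-p)\}$, and both expressions equal $u\tau$ at $p=\tau$. For small $y>0$, therefore,

$$\varphi(\tau+y)+\varphi(\tau-y)\le2u\tau-(u-\ell)y.\tag{11}$$

Let the sampler also read the coin of its output slab, so that its run determines $E$ and reads at most $N+1$ coins. Let $L_\pm$ be the likelihood ratio of the coins read under $\tau\pm y$ relative to $\tau$. Each coin contributes $\log(1-y^2/\tau^2)$ or $\log(1-y^2/(1-\tau)^2)$ to $\log(L_+L_-)$. Since $x-1\ge\log x$,

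$$L_++L_--2\ge\log(L_+L_-)\ge-Cy^2(N+1).$$

Multiplying by $\mathbf 1_E$ and taking expectations under $\Pr_\tau$ gives

$$\varphi(\tau+y)+\varphi(\tau-y)\ge2\varphi(\tau)-Cy^2(n+1).$$

The optimum assigns the active slabs mass $\int_0^{\hat p}h$, so $\varphi(\tau)\ge u\tau-d-o(1)$. Combining these bounds with (11) and letting $M\to\infty$ yields

$$2d\ge(u-\ell)y-Cy^2(n+1).$$

The choice $y=(u-\ell)/(2C(n+1))$ gives $d\ge(u-\ell)^2/(8C(n+1))$. □
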